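# A SHORT PROOF OF THE END-TO-END GENERALIZATION BOUND IN TWO-STAGE CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A two-stage classifier retrieves a few candidate classes and predicts the candidate that a stronger model scores highest. Anonymous (2027) showed that its top-1 error exceeds the Bayes error by at most the coverage loss of the candidate generator plus $\sqrt{2e_{\rm teacher}}$, where $e_{\rm teacher}$ is the KL error of the target classifier. We give a simpler proof of this theorem, with the same constants and no additional assumptions. It consists of one exchange of classes, the inequality $\log x\le x-1$, and one elementary integral. It uses no auxiliary predictor, no total variation distance, and neither Pinsker's nor Jensen's inequality. The same calculation also gives the optimal trade-off among excess error, coverage loss, and teacher error.

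## 1 INTRODUCTION

When there are too many classes to score with an expensive model, prediction is usually divided between a candidate generator and a target classifier. Either stage can cause an error: the generator may discard the best class, or the classifier may rank another candidate above it. An end-to-end guarantee has to account for both.

Anonymous (2027), which we call the source paper, gives such a guarantee in its main result, Theorem 5.3. The proof introduces an intermediate predictor, the best candidate under the true distribution. It compares this predictor with the Bayes class by an exchange argument, and with the actual prediction through total variation. Pinsker's inequality then converts total variation to KL divergence, and Jensen's inequality averages over inputs.

We instead compare the prediction directly with the Bayes class and charge each input to one stage only. If the Bayes class was discarded, the coverage loss already pays for the entire excess error. If it was retrieved, a bet on the Bayes class against the prediction has no expected gain according to the target classifier. The true expected log-return of that bet is therefore a lower bound on the classifier's KL error. Our contributions are:

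- We prove the end-to-end bound at full strength, directly from the definitions and without invoking any lemma (Theorem 4.1).
- We obtain the optimal form of the bound from the same calculation (Proposition 4.2).
- We remove the linear program from the proof of the source paper's other headline result, on the minimax proposal (Proposition 5.1).

## 2 RELATED WORK

Our argument draws on two-stage error analysis, single-stage error bounds, and the betting interpretation of KL divergence.

### 2.1 TWO-STAGE ERROR DECOMPOSITIONS

Zhang et al. (2024) separate retriever error from ranker error in tree-structured recommenders and bound each by Rademacher complexity. The source paper expresses the two contributions through coverage loss and KL divergence, and its proof is the only earlier proof of that statement known to us. Our exchange step is adapted from it. The source paper exchanges the Bayes class for the best retrieved class. We exchange it for the *predicted* class, which makes the intermediate predictor unnecessary.

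### 2.2 CLASSIFICATION ERROR AND KL DIVERGENCE

When all classes are retrieved, the theorem reduces to a known bound on excess error in terms of KL divergence. Ney (2003) derives such bounds through total variation. Nussbaum-Thom et al. (2013) and Schlüter et al. (2013) establish the tight version for general $f$-divergences. Yang et al. (2024) reprove it by aggregating classes, comparing secant slopes, and averaging with Jensen's inequality. Mao et al. (2023) obtain the same tight function for cross-entropy by analyzing calibration gaps. The last two arguments prove a nonlinear inequality at each input and then average it. Ours uses one stake for all inputs, so averaging needs only linearity of expectation.

### 2.3 BETTING BOUNDS ON KL DIVERGENCE

The link between information and the log-return of a bet goes back to Kelly (1956). The inequality we use is the easy direction of the Donsker–Varadhan variational formula, and deriving it from $\log x\le x-1$ is the textbook proof of Gibbs' inequality. Affine payoffs inside the logarithm also appear in the dual formula of Honda & Takemura (2010) for KL divergence under a mean constraint. These devices are not new. Our contribution is to choose a three-valued payoff that, together with the exchange, proves the two-stage theorem directly.

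## 3 PRELIMINARIES

### 3.1 PROBLEM SETUP AND NOTATION

Let $\mathcal I$ be a set of $N$ classes. An input $c=(u,\mathbf z)$ is drawn from an arbitrary distribution, and its label $y$ is drawn from $P_c^*$. The target classifier outputs a softmax distribution $P_\phi(\cdot|c)$. The candidate generator, trained with distillation weight $\lambda\ge0$, outputs $Q_\lambda(\cdot|u)$.

For $1\le\kappa\le N$, let $S=S(u)$ consist of the $\kappa$ most probable classes under $Q_\lambda(\cdot|u)$. The prediction and the Bayes class are

$$\hat y=\arg\max_{j\in S}P_\phi(j|c),\qquad y^*=\arg\max_{j\in\mathcal I}P_c^*(j).$$

Ties are broken by any fixed measurable rule, and logarithms are natural.

### 3.2 ERROR MEASURES

The end-to-end error is $\mathcal R_\kappa(\lambda)=1-\mathbb E_c[P_c^*(\hat y)]$, and the Bayes error is $\mathcal R^*_{\rm Bayes}=1-\mathbb E_c[P_c^*(y^*)]$. The coverage loss at $c$ is

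$$\Delta(c)=\max_{A\subseteq\mathcal I,\ |A|=\kappa}P_c^*(A)-P_c^*(S)\in[0,1].$$

The expected coverage loss and the teacher error are

$$\Delta\tilde\Gamma_\kappa(Q_\lambda)=\mathbb E_c[\Delta(c)],\qquad e_{\rm teacher}=\mathbb E_c\big[D_{\rm KL}(P_c^*\|P_\phi(\cdot|c))\big]=\mathbb E_{c,y}\log\frac{P_c^*(y)}{P_\phi(y|c)}.$$

These definitions agree with Section 5 of the source paper.

## 4 END-TO-END GENERALIZATION THROUGH A SINGLE BET

### 4.1 THE TWO-SIDED BOUND

The following is Theorem 5.3 of the source paper (proof in Appendix B.1).

**Theorem 4.1** (End-to-end generalization bound). *For every $\lambda\ge0$ and $1\le\kappa\le N$,*

$$\mathcal R_\kappa(\lambda)\le\mathcal R^*_{\rm Bayes}+\Delta\tilde\Gamma_\kappa(Q_\lambda)+\sqrt{2e_{\rm teacher}}.\tag{1}$$

The bet is placed only when $y^*$ is retrieved and differs from $\hat y$. It wins its stake if the label is $y^*$, loses it if the label is $\hat y$, and is void otherwise. The analysis then involves just two numbers, the overall probabilities of winning and losing. Table 1 compares the two proofs.

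**Table 1:** Steps in the two proofs of Eq. (1).

| Step | Source paper | This paper |
|---|---|---|
| Predictors compared | Bayes class, best candidate, prediction | Bayes class, prediction |
| Gaps bounded per input | Two | One |
| Retrieval side | One exchange | One exchange |
| Passage to KL divergence | Telescoping sum, total variation, Pinsker's inequality | $\log x\le x-1$, one integral |
| Averaging over inputs | Jensen's inequality | Linearity |
| Origin of the constant $\sqrt2$ | Cited | Derived |

The source proof leaves its analytic work to Pinsker's inequality. The usual proofs of that inequality combine a reduction to two outcomes with a calculus estimate, or the variational inequality with Hoeffding's lemma. Here the two displays (4) and (5) replace that work, along with the total variation and Jensen steps.

### 4.2 THE OPTIMAL TRADE-OFF

Keeping track of how often the bet can lose sharpens the bound. Write $\varepsilon=\mathcal R_\kappa(\lambda)-\mathcal R^*_{\rm Bayes}$ and $\delta=\Delta\tilde\Gamma_\kappa(Q_\lambda)$. With $0\log0=0$, define

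$$\psi(\tau)=\tfrac{1+\tau}{2}\log(1+\tau)+\tfrac{1-\tau}{2}\log(1-\tau),\qquad 0\le\tau\le1.$$

The next result identifies the least teacher error compatible with given $\varepsilon>\delta$ (proof in Appendix B.2).

**Proposition 4.2** (Optimal end-to-end bound). *If $\varepsilon>\delta$, then*

$$e_{\rm teacher}\ge(1-\delta)\,\psi\!\left(\frac{\varepsilon-\delta}{1-\delta}\right).\tag{2}$$

*Consequently, $\varepsilon\le\delta+\sqrt{2(1-\delta)e_{\rm teacher}}$ always holds. For $2\le\kappa<N$ and $0\le\delta<\varepsilon\le1$, the right side of (2) is the infimum of $e_{\rm teacher}$ over all data distributions and two-stage systems with these values of $\delta$ and $\varepsilon$.*

At $\kappa=N$ we have $\delta=0$, and (2) is the tight single-stage bound of Nussbaum-Thom et al. (2013) and Schlüter et al. (2013). Yang et al. (2024) obtain a similarly rescaled $\psi$ under a constraint on the Bayes error. Our extremal example adapts their two-input construction.

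## 5 MINIMAX OPTIMALITY OF THE PROPOSAL

Theorem 4.3 of the source paper, which is independent of Eq. (1), identifies the sampling proposal with the smallest worst-case second moment. We restate it for a fixed input (proof in Appendix B.3).

**Proposition 5.1** (Minimax-optimal proposal). *Let $P=P_\phi(\cdot|c)$ and $G>0$. Let $\mathcal U$ be either $\{g\in[0,\infty)^N:\sum_jP(j)g_j^2\le G^2\}$ or $[0,G]^N$. Over fully supported distributions $Q$,*

$$\min_Q\ \max_{g\in\mathcal U}\ \sum_j\frac{P(j)^2}{Q(j)}\,g_j^2=G^2,$$

*and $Q=P$ is the unique minimizer.*

The source paper solves a linear program for the first set and uses the constant vector $g_j=G$ for the second. The constant vector suffices for both.

## 6 CONCLUSION

The end-to-end bound follows from asking whether the Bayes class was retrieved. If it was not, one exchange bounds the excess error by the coverage loss. If it was, one bet bounds the expected excess error through the teacher error. The argument uses nothing about the candidate set except its size, so it applies to any retrieval rule that returns $\kappa$ classes.

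## A NOTATION

**Table 2:** Symbols used in the proofs.

| Symbol | Meaning |
|---|---|
| $S,\ \hat y,\ y^*$ | Candidate set, prediction, and Bayes class, all determined by $c$ |
| $\varepsilon$ | Excess error $\mathcal R_\kappa(\lambda)-\mathcal R^*_{\rm Bayes}=\mathbb E_c[P_c^*(y^*)-P_c^*(\hat y)]$ |
| $\delta$ | Expected coverage loss $\Delta\tilde\Gamma_\kappa(Q_\lambda)=\mathbb E_c[\Delta(c)]$ |
| $\mathbf 1[\cdot]$ | Indicator of an event |

## B PROOFS

### B.1 PROOF OF THEOREM 4.1

*Proof.* We may assume $e_{\rm teacher}<\infty$.

*Retrieval side.* If $y^*\notin S$, replacing $\hat y$ by $y^*$ in $S$ gives another set of size $\kappa$, so $P_c^*(y^*)-P_c^*(\hat y)\le\Delta(c)$. Since $\Delta\ge0$ everywhere,

$$\varepsilon\le\delta+d,\qquad d:=\mathbb E_c\Big[\mathbf 1[y^*\in S]\,\big(P_c^*(y^*)-P_c^*(\hat y)\big)\Big]\in[0,1].\tag{3}$$

It remains to show $e_{\rm teacher}\ge d^2/2$.

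*Training side.* Define the payoff

$$f_c(j)=\mathbf 1[y^*\in S]\,\big(\mathbf 1[j=y^*]-\mathbf 1[j=\hat y]\big).$$

Let $\alpha$ and $\beta$ be the probabilities, over $(c,y)$, that $f_c(y)$ equals $1$ and $-1$. Then $\alpha-\beta=d$ and $\alpha+\beta\le1$. Because $\hat y$ maximizes $P_\phi(\cdot|c)$ on $S$, we have $\sum_jf_c(j)P_\phi(j|c)\le0$. For $0\le t<1$, the inequality $\log x\le x-1$ therefore gives

$$\begin{aligned}\alpha\log(1+t)+\beta\log(1-t)-e_{\rm teacher}&=\mathbb E_{c,y}\log\frac{(1+tf_c(y))\,P_\phi(y|c)}{P_c^*(y)}\\&\le\mathbb E_c\Big[\sum_j(1+tf_c(j))\,P_\phi(j|c)\Big]-1\le0.\end{aligned}\tag{4}$$

(Classes with $P_c^*(j)=0$ only add nonnegative terms to the sum.) If $d=0$, take $t=0$. Otherwise, for $0\le t<d$,

$$e_{\rm teacher}\ge\alpha\log(1+t)+\beta\log(1-t)=\int_0^t\frac{d-(\alpha+\beta)s}{1-s^2}\,\mathrm ds\ge\int_0^t(d-s)\,\mathrm ds,\tag{5}$$

since the numerator is at least $d-s>0$ and the denominator lies in $(0,1]$. Letting $t\uparrow d$ gives $e_{\rm teacher}\ge d^2/2$. □

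### B.2 PROOF OF PROPOSITION 4.2

*Proof.* Suppose $\varepsilon>\delta$, and put $\tau=(\varepsilon-\delta)/(1-\delta)\in(0,1]$.

*Lower bound.* We keep the notation of Appendix B.1. The excess error at any input is at most $1$, and $\alpha+\beta\le\Pr[y^*\in S]$. Hence

$$\varepsilon\le\Pr[y^*\notin S]+\alpha-\beta\le1-2\beta.$$

Thus $\beta\le(1-\varepsilon)/2=(1-\delta)(1-\tau)/2$, while (3) gives $d\ge(1-\delta)\tau$. By (4), for $0\le t<1$,

$$e_{\rm teacher}\ge d\log(1+t)+\beta\log(1-t^2)\ge(1-\delta)\Big[\tau\log(1+t)+\tfrac{1-\tau}{2}\log(1-t^2)\Big].$$

Letting $t\uparrow\tau$ proves (2). Since $\psi(0)=\psi'(0)=0$ and $\psi''(s)=1/(1-s^2)\ge1$, we have $\psi(\tau)\ge\tau^2/2$. This gives the square-root bound, which is trivial when $\varepsilon\le\delta$.

*Optimality.* Let $\mathcal I=\{1,\dots,N\}$ and let $u$ be constant. Take a generator class containing a single distribution, with top-$\kappa$ set $S=\{1,\dots,\kappa\}$. Let $\mathbf z$ select one of two inputs, and define $P_c^*$ and an auxiliary distribution $P_c^0$ as follows.

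- With probability $\delta$, both $P_c^*$ and $P_c^0$ are the point mass at $\kappa+1$.
- With probability $1-\delta$, $P_c^*=(\frac{1+\tau}2,\frac{1-\tau}2,0,\dots,0)$ and $P_c^0=(\frac12,\frac12,0,\dots,0)$.

Fix a fully supported distribution $\nu$ whose unique mode is class $2$. For $0<\eta<1$, set $P_\phi(\cdot|c)=(1-\eta)P_c^0+\eta\nu$. This distribution is fully supported, hence a softmax, and it gives $\hat y=2$ at both inputs.

The first input has coverage loss $1$ and excess error $1$. The second has coverage loss $0$ and excess error $\tau$. The averages are therefore $\delta$ and $\delta+(1-\delta)\tau=\varepsilon$. As $\eta\downarrow0$, $e_{\rm teacher}\to(1-\delta)\psi(\tau)$. □

### B.3 PROOF OF PROPOSITION 5.1

*Proof.* At $Q=P$, the objective is $\sum_jP(j)g_j^2\le G^2$ on either uncertainty set. For any $Q$, the vector $g_j=G$ lies in both sets and gives

$$G^2\sum_j\frac{P(j)^2}{Q(j)}=G^2+G^2\sum_j\frac{(P(j)-Q(j))^2}{Q(j)}.$$

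This equals $G^2$ when $Q=P$ and is strictly larger otherwise. □
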